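\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{On the convergence order of an extrapolation primal--dual interior-point method for degenerate nonlinear programming}
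\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An extrapolation step of order $p$ in a primal--dual interior-point method costs one matrix factorization and $p$ solves. Heeman and Forsgren have shown that such steps give every order of convergence below $p+1$, provided that the problem functions are $p+2$ times continuously differentiable and that linear independence, strict complementarity and second-order sufficiency hold. Here, a modified step with the same linear-algebra cost is shown to give Q-order $p+1$ itself. Lipschitz continuous second derivatives suffice for every $p$, and the three regularity conditions are replaced by the piecewise error bound. This bound holds for every quadratic program and at every noncritical multiplier, and it allows nonisolated primal and dual solutions. The step extrapolates a regularized trajectory in the square root of the barrier parameter. If the iterates have a limit point at which the bound holds, then the whole sequence converges and ultimately only extrapolation steps are taken.

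\medskip\noindent\textbf{Key words.} interior-point methods, extrapolation, degeneracy, error bounds, order of convergence

\smallskip\noindent\textbf{AMS subject classifications.} 65K05, 90C30, 90C33, 90C51
\end{abstract}

\section{Introduction}

This work asks how fast a primal--dual interior-point method can converge to a degenerate solution when it is allowed one matrix factorization and $p$ solves per iteration. The problems considered are
\begin{equation}\label{eq:nlp}
\operatorname*{minimize}_{x\in\R^n}\ f(x)\quad\text{subject to}\quad c_\cI(x)\ge0,\quad c_\cE(x)=0,
\end{equation}
with $m$ constraints, of which $m_\cI$ are inequalities. Throughout, $f$ and all $c_i$ have locally Lipschitz continuous second derivatives. Convexity is not assumed.

\subsection{Notation}

Norms are Euclidean, $e$ is a vector of ones and $\circ$ is the componentwise product. The minimum of two vectors is taken componentwise, and a prime on a function denotes its Jacobian. For $w=(x,\lambda)\in\R^{n+m}$, let $L(w)\triangleq f(x)-\lambda^Tc(x)$, $H\triangleq\nabla^2_{xx}L$, $A\triangleq c'$ and
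\[
G(w)\triangleq\nabla L(w)=\bigl(\nabla_xL(w),-c(x)\bigr).
\]
The matrix $G'(w)$ is symmetric and locally Lipschitz continuous in $w$. An index set used as a subscript on a vector in $\R^{n+m}$ selects multiplier components, and the matrix $U$ is defined by $U^Tw=\lambda_\cI$. The set $\cS$ of Karush--Kuhn--Tucker (KKT) pairs is the zero set of the natural residual
\[
\sigma(w)\triangleq\bigl\lVert\bigl(\nabla_xL(w),\ \min(c_\cI(x),\lambda_\cI),\ c_\cE(x)\bigr)\bigr\rVert .
\]
We write $a=\Theta(b)$ if $a=O(b)$ and $b=O(a)$.

\subsection{Interior-point methods}

A primal--dual interior-point method approximates the zeros of
\[
F^\mu(w)\triangleq\bigl(\nabla_xL(w),\ c_\cI(x)\circ\lambda_\cI-\mu e,\ c_\cE(x)\bigr)
\]
while the barrier parameter $\mu$ tends to zero. With slack variables $s$, the system reads
\[
G(w)+Us=0,\qquad s\circ\lambda_\cI=\mu e,\qquad(s,\lambda_\cI)>0.
\]
We use this second form, since a degenerate problem may have no point with $c_\cI(x)>0$.

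By the \emph{standard conditions} at a KKT pair $w^*$ we mean linear independence of the active constraint gradients, strict complementarity and second-order sufficiency. They make $(F^0)'(w^*)$ nonsingular, so that the zeros of $F^\mu$ form a smooth barrier trajectory~\cite{FM68}. Under these conditions, every order of convergence below two has been obtained in~\cite{GOST01}. Linear independence has been relaxed to the Mangasarian--Fromovitz condition in~\cite{VW02}, with strict complementarity retained. Without strict complementarity, the usual first-order steps do not give superlinear convergence, even for monotone linear complementarity problems~\cite{MW94}.

\subsection{Extrapolation methods}

Our starting point is the main theorem of Heeman and Forsgren~\cite{HF25}. Their step evaluates a Taylor polynomial of degree $p$ of a curve that joins the current point to the barrier trajectory. They assume that the problem functions are $p+2$ times continuously differentiable and that the iterates have a limit point satisfying the standard conditions. They conclude that inner minimization is ultimately not needed and that the whole sequence converges with any prescribed R-order $\kappa\in(1,p+1)$. This is also the Q-order of the components in which the trajectory has a nonzero tangent.

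A factorization can also be reused with updated residuals, as proposed by Shamanskii~\cite{Sha67}. This has been done for linear complementarity problems in~\cite{WZ96} and for smooth equations under a local error bound in~\cite{Fan13}.

For linear complementarity problems without a strictly complementary solution, superlinear convergence has been obtained from higher derivatives of the trajectory in~\cite{SWM98,Stu99}, the appropriate parameter being $\sqrt\mu$. With one factorization and $p$ solves, the methods in~\cite{PS09} have Q-order $p+1$ if a strictly complementary solution exists and $(p+1)/2$ in general. For semidefinite programs, the order $p+1$ divided by a reparametrization exponent has recently been obtained in~\cite{MST26}, under a regularity condition on the predictor.

Outside the class of interior-point methods, degeneracy has been treated by stabilization~\cite{Wri98} and by identification of index sets~\cite{FFK98,DYF02,Wri05}. The result closest to ours in its hypothesis is that of~\cite{FHIS16}. There, the \emph{piecewise error bound} alone is shown to give quadratic convergence of the LP-Newton method~\cite{FFH14} and of the constrained Levenberg--Marquardt method on general complementarity systems. These methods solve a linear or a quadratic program in each iteration.

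In the present work, Q-order $p+1$ is obtained for~\eqref{eq:nlp} under the piecewise error bound alone, with one factorization and $p$ solves per iteration (Theorem~\ref{thm:main}). Compared with~\cite{HF25}, none of the three standard conditions is required, the smoothness does not grow with $p$, and the limiting order is attained. For degenerate convex quadratic programs, the local order is twice that of~\cite{PS09}, although no complexity bound is claimed. Compared with~\cite{FHIS16}, the order is arbitrary and only linear systems are solved. The step differs from that of~\cite{HF25}, which can be only linearly convergent in this setting.

The parameter $\sqrt\mu$, the updating of residuals and the use of a regularization proportional to an error estimate are taken from the works above. Our rule for the barrier parameter is related to their identification techniques. What is added is an error bound for all faces of the solution set, a computable choice of the barrier parameter, and an estimate of the extrapolation error that is uniform in $p$ and in the distance to the lower-dimensional faces.

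Section~\ref{sec:traj} states the assumption and defines the trajectory. The step is analyzed in section~\ref{sec:step} and its computation is described in section~\ref{sec:comp}. The algorithm and the main theorem follow in section~\ref{sec:conv}, and examples are given in section~\ref{sec:ex}.

\section{Faces and trajectories}\label{sec:traj}

This section first describes the solution set near a fixed KKT pair $w^*$ and then constructs a trajectory from any nearby point.

For a partition $\pi=(\cB,\cD,\cN)$ of $\cI$, whose parts may be empty, let
\begin{align*}
\Phi_\pi(w)&\triangleq\bigl(\nabla_xL(w),\ c_{\cE\cup\cB\cup\cD}(x),\ \lambda_{\cD\cup\cN}\bigr),\\
R_\pi(w)&\triangleq\norm{\Phi_\pi(w)}+\norm{\min(0,\lambda_\cB)}+\norm{\min(0,c_\cN(x))}.
\end{align*}
A componentwise comparison gives $\sigma\le R_\pi$. The \emph{face} $\cS_\pi\triangleq\{w:R_\pi(w)=0\}$ is therefore a closed subset of $\cS$. We call $\pi$ \emph{admissible} if $w^*\in\cS_\pi$. This means that $\cB$ contains all $i\in\cI$ with $\lambda_i^*>0$ and $\cN$ contains all $i\in\cI$ with $c_i(x^*)>0$.

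Our only assumption on $w^*$ is the piecewise error bound, as in~\cite{FHIS16}.

\begin{assumption}\label{asm:peb}
For every admissible partition $\pi$ with $\cD=\emptyset$, there is a $\kappa_0>0$ such that
\begin{equation}\label{eq:eb}
\dist(w,\cS_\pi)\le\kappa_0R_\pi(w)\quad\text{for all $w$ near $w^*$.}
\end{equation}
\end{assumption}

Let $\pi^*=(\cB^*,\cD^*,\cN^*)$ be the admissible partition with $\cD^*=\{i\in\cI:c_i(x^*)=\lambda_i^*=0\}$. The multiplier $\lambda^*$ is \emph{noncritical} if every solution $(y,z)$ of
\[
H(w^*)y=A(x^*)^Tz,\quad A_{\cE\cup\cB^*}(x^*)y=0,\quad z_{\cN^*}=0,\quad\min\bigl(A_{\cD^*}(x^*)y,z_{\cD^*}\bigr)=0
\]
has $y=0$. For any solution, $y$ lies in the critical cone and $y^TH(w^*)y=0$. The ordinary second-order sufficient condition thus implies noncriticality. The following sufficient conditions for Assumption~\ref{asm:peb} are essentially known; compare~\cite{FHIS16}.

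\begin{proposition}\label{prop:suff}
Assumption~\ref{asm:peb} holds in each of the following cases:
\begin{enumerate}
\item[(a)] $f$ is quadratic, not necessarily convex, and $c$ is affine;
\item[(b)] $\lambda^*$ is noncritical;
\item[(c)] $\cD^*=\emptyset$ and $\dist(w,\cS)=O(\sigma(w))$ near $w^*$.
\end{enumerate}
\end{proposition}
\begin{proof}
By~\cite{Hof52}, the distance to the solution set of a consistent system of linear equations and inequalities is at most a constant times the violation. This gives (a).

For a noncritical multiplier, $\norm{x-x^*}=O(\sigma(w))$ near $w^*$~\cite{IKS13}. Hence $\norm{x-x^*}$ and $R_\pi(x^*,\lambda)$ are $O(R_\pi(w))$. Applying~\cite{Hof52} to the linear system in $\lambda$ expressed by $R_\pi(x^*,\lambda)=0$ gives (b).

In case (c), only $\pi^*$ is admissible, and $\cS$ coincides with $\cS_{\pi^*}$ near $w^*$.
\end{proof}

Error bounds are in general not inherited by intersections. For the faces they are, because $G$ is a gradient. The constancy of $L$ used in the next proof is known for quadratic programs; see~\cite{LT92}.

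\begin{lemma}\label{lem:faces}
Under Assumption~\ref{asm:peb}, a bound~\eqref{eq:eb} holds for every admissible partition.
\end{lemma}
\begin{proof}
Let $u=(x^u,\lambda^u)$ and $v=(x^v,\lambda^v)$ be KKT pairs near $w^*$. Since $G'$ is Lipschitz continuous, the trapezoidal rule gives
\begin{equation}\label{eq:trap}
\begin{split}
2\bigl(L(v)-L(u)\bigr)&=\bigl(G(u)+G(v)\bigr)^T(v-u)+O(\norm{v-u}^3)\\
&=c(x^v)^T\lambda^u-c(x^u)^T\lambda^v+O(\norm{v-u}^3).
\end{split}
\end{equation}

We first show that $L=L(w^*)$ on every admissible face near $w^*$. Moving $\cD$ into $\cB$ enlarges a face, so we may assume $\cD=\emptyset$. For $u,v\in\cS_\pi$, both products in~\eqref{eq:trap} vanish, and $L(v)-L(u)=O(\norm{v-u}^3)$. Also $R_\pi((u+v)/2)=O(\norm{v-u}^2)$. By~\eqref{eq:eb}, if $u$ and $v$ are close enough to $w^*$, some point of $\cS_\pi$ is within $\frac23\norm{v-u}$ of both. Start from the pair $w^*,v$ and insert such points $k$ times between all neighbors. This gives a chain in $\cS_\pi$ with $2^k$ links, each of length at most $(2/3)^k\norm{v-w^*}$, that stays within $3\norm{v-w^*}$ of $w^*$. Thus $L(v)-L(w^*)=O((16/27)^k)$ for all $k$, and $L(v)=L(w^*)$.

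We now use induction on $\lvert\cD\rvert$. Let $j\in\cD$, and let $\pi_1$ and $\pi_2$ be obtained by moving $j$ to $\cN$ and to $\cB$ respectively. Both are admissible, and $R_{\pi_1},R_{\pi_2}\le2R_\pi$. For $w$ near $w^*$, the induction hypothesis gives $u\in\cS_{\pi_1}$ and $v\in\cS_{\pi_2}$ within $O(R_\pi(w))$ of $w$. For these points,
\[
c(x^v)^T\lambda^u=0\quad\text{and}\quad c(x^u)^T\lambda^v=c_j(x^u)\lambda^v_j=R_\pi(u)R_\pi(v).
\]
As $L(u)=L(v)$, \eqref{eq:trap} yields $R_\pi(u)R_\pi(v)=O(R_\pi(w)^3)$. Hence there is a constant $C$ such that, for $w$ near $w^*$, one of the two points, say $w^+$, satisfies
\[
\norm{w^+-w}\le CR_\pi(w),\qquad R_\pi(w^+)\le CR_\pi(w)^{3/2}\le\tfrac12R_\pi(w).
\]
From any $w$ in a smaller neighborhood, this construction can be repeated indefinitely. It converges to a point of $\cS_\pi$ within $2CR_\pi(w)$ of $w$.
\end{proof}

Next we consider the matrices that will arise as limits of the linear systems. Given $\pi$, let $P$ be the matrix that deletes the components $\lambda_\cN$ from $w$. On the space of the remaining components, let $\Pi$ be the orthogonal projector onto the components $\lambda_\cD$. For $\beta>0$, put
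\[
T_{\pi,\beta}(w)\triangleq PG'(w)P^T-\beta^2\Pi,\qquad Z_\pi(w)\triangleq\ker\bigl(PG'(w)P^T\bigr)\cap\ker\Pi .
\]
Up to signs and ordering, $\Phi_\pi(w)$ equals $(PG(w),\lambda_\cD,\lambda_\cN)$. Therefore
\begin{equation}\label{eq:ker}
\ker\Phi_\pi'(w)=P^TZ_\pi(w)\quad\text{and}\quad Z_\pi(w)\subseteq\ker T_{\pi,\beta}(w).
\end{equation}
We call $\beta$ \emph{regular} if $Z_\pi(w^*)=\ker T_{\pi,\beta}(w^*)$ for every admissible $\pi$.

\begin{lemma}\label{lem:spec}
(a) All but finitely many $\beta>0$ are regular.

(b) Let Assumption~\ref{asm:peb} hold and let $\beta$ be regular. There is an $\alpha>0$ with the following property. If $\pi$ is admissible and $\bar w\in\cS_\pi$ is close enough to $w^*$, with $\bar\lambda_\cB>0$ and $c_\cN(\bar x)>0$, then $\ker T_{\pi,\beta}(\bar w)=Z_\pi(\bar w)$, and all nonzero eigenvalues of $T_{\pi,\beta}(\bar w)$ have modulus at least $\alpha$.
\end{lemma}
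\begin{proof}
There are finitely many partitions, so we may fix $\pi$.

(a) The symmetric matrices $T_0=PG'(w^*)P^T$ and $\Pi$ vanish on $Z=Z_\pi(w^*)$ and leave $Z^\perp$ invariant. Suppose that $(T_0-\mathrm{i}\Pi)z=0$ for some $z$ in the complexification of $Z^\perp$. The imaginary part of $z^H(T_0-\mathrm{i}\Pi)z$ shows that $\Pi z=0$. Then $T_0z=0$, and so $z=0$. The determinant of $T_0-\tau\Pi$ on $Z^\perp$ is thus a nonzero polynomial in $\tau$, and it has finitely many roots.

(b) Near $\bar w$, Lemma~\ref{lem:faces} gives $\dist(\cdot,\cS_\pi)\le\kappa_0\norm{\Phi_\pi(\cdot)}$, with $\kappa_0$ independent of $\bar w$. Let $v$ be a unit vector orthogonal to $\ker\Phi'_\pi(\bar w)$, and let $u_\tau\in\cS_\pi$ be nearest to $\bar w+\tau v$. The quotients $(u_\tau-\bar w)/\tau$ have norm at most $2$, and any cluster point $y$ as $\tau\downarrow0$ lies in $\ker\Phi_\pi'(\bar w)$. Hence
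\[
1\le\norm{v-y}\le\kappa_0\norm{\Phi_\pi'(\bar w)v}.
\]
If $\norm{\Phi'_\pi(\bar w)-\Phi'_\pi(w^*)}<1/\kappa_0$, it follows that $\Phi'_\pi(w^*)$ is injective on $(\ker\Phi'_\pi(\bar w))^\perp$. By~\eqref{eq:ker}, $\dim Z_\pi(w^*)\le\dim Z_\pi(\bar w)$.

Choose $\alpha$ such that all nonzero eigenvalues of $T_{\pi,\beta}(w^*)$ have modulus at least $2\alpha$. By regularity and continuity, at most $\dim Z_\pi(w^*)$ eigenvalues of $T_{\pi,\beta}(\bar w)$ lie in $(-\alpha,\alpha)$. The subspace $Z_\pi(\bar w)$ already supplies at least that many zero eigenvalues, which proves both claims.
\end{proof}

The link between error bounds and constant rank that underlies (b) is known from~\cite{BI13}.

It remains to choose the barrier parameter. We want $\sqrt\mu$ to be at least as large as the residual, and much smaller than all constraint values and multipliers of inequalities that exceed it. For $i\in\cI$, put $a_i(w)\triangleq\max(c_i(x),\lambda_i)$, and define
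\[
\delta(w,t)\triangleq\min\bigl(\{1\}\cup\{a_i(w):a_i(w)>t\}\bigr),\qquad
\chi(w)\triangleq\min_{t\ge\sigma(w)}\frac{t}{\delta(w,t)} .
\]
The minimum is attained at $\sigma(w)$ or at some $a_i(w)\in(\sigma(w),1)$. Let $t(w)$ be the smallest minimizer. The barrier parameter assigned to $w$ is $t(w)^2$, and $\chi(w)$ will measure progress.

\begin{lemma}\label{lem:chi}
(a) $\sigma(w)\le t(w)\le\chi(w)$. If $\sigma(w)<1$, then $\chi(w)\le\sigma(w)^{1/(m_\cI+1)}$.

(b) If all components of $\lambda_\cB$ and $c_\cN(x)$ are at least $\tau\in(0,1]$, then $\chi(w)\le\norm{\Phi_\pi(w)}/\tau$.

(c) Near any KKT pair $w^*$, $\chi(w)=O(\norm{w-w^*})$.
\end{lemma}
\begin{proof}
(a) The first claim holds since $\delta\le1$. Let $t_0=\sigma(w)$, let $t_1<\dots<t_r$ be the distinct values $a_i(w)$ in $(t_0,1)$, and let $t_{r+1}=1$. The $r+1\le m_\cI+1$ ratios $t_j/\delta(w,t_j)=t_j/t_{j+1}$ have product $\sigma(w)$, which gives the second claim.

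(b) Take $t=\norm{\Phi_\pi(w)}=R_\pi(w)\ge\sigma(w)$. Then $a_i(w)\le t$ on $\cD$ and $a_i(w)\ge\tau$ on $\cB\cup\cN$, so $\delta(w,t)\ge\tau$.

(c) Apply (b) with $\pi=\pi^*$.
\end{proof}

Let $w\notin\cS$, $t=t(w)>0$ and $\beta>0$. The \emph{centered point} $(w^{(0)},s^{(0)})$ has $x^{(0)}=x$, $\lambda^{(0)}_\cE=\lambda_\cE$ and, for $i\in\cI$,
\begin{equation}\label{eq:center}
\bigl(s_i^{(0)},\lambda_i^{(0)}\bigr)\triangleq
\begin{cases}
(t^2/\lambda_i,\ \lambda_i),&\lambda_i>t;\\
(c_i(x),\ t^2/c_i(x)),&c_i(x)>t;\\
(\beta t,\ t/\beta),&\text{otherwise.}
\end{cases}
\end{equation}
Since $\lvert\min(c_i(x),\lambda_i)\rvert\le t$, the cases are disjoint, and for fixed $\beta$,
\begin{equation}\label{eq:move}
\norm{w^{(0)}-w}+\norm{s^{(0)}-c_\cI(x)}=O(t).
\end{equation}
The centered point is interior and satisfies $s^{(0)}\circ\lambda_\cI^{(0)}=t^2e$ exactly. For a shift $\rho>0$, the \emph{regularized trajectory} through it is given by
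\begin{equation}\label{eq:traj}
\begin{split}
G(w(\theta))+Us(\theta)+(1-\theta)\rho\bigl(w(\theta)-w^{(0)}\bigr)&=(1-\theta)\bigl(G(w^{(0)})+Us^{(0)}\bigr),\\
s(\theta)\circ\lambda_\cI(\theta)&=(1-\theta)^2t^2e .
\end{split}
\end{equation}
The centered point solves this system for $\theta=0$, and the KKT equations are obtained for $\theta=1$. The residual, the regularization and the square root of the barrier parameter decrease at the same rate. We will not need the trajectory to exist on all of $[0,1]$.

\section{Extrapolation step}\label{sec:step}

In this section the step is defined and its error is estimated. Starting from the centered point, define $(w^{(q)},s^{(q)})$ for $q=1,2,\dots$ by
\begin{subequations}\label{eq:step}
\begin{align}
G(w^{(q-1)})+\bigl(G'(w^{(0)})+\rho I\bigr)\bigl(w^{(q)}-w^{(q-1)}\bigr)+Us^{(q)}&=0,\label{eq:stepa}\\
\sum_{j=0}^qs^{(j)}\circ\lambda_\cI^{(q-j)}&=0.\label{eq:stepb}
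\end{align}
\end{subequations}
The \emph{extrapolation step of order $p$} leads from $w$ to $w^{(p)}$. For quadratic programs this is exactly Taylor extrapolation of~\eqref{eq:traj}, as shown in Proposition~\ref{prop:taylor}. For general problems, the values $G(w^{(q-1)})$ take the place of higher derivatives.

The equations~\eqref{eq:step} are linear in $(w^{(q)},s^{(q)})$. Eliminating $s^{(q)}$ leaves, for every $q$, the same symmetric coefficient matrix
\[
K\triangleq G'(w^{(0)})+\rho I-U\diag\bigl(s_i^{(0)}/\lambda_i^{(0)}\bigr)U^T .
\]

\begin{lemma}\label{lem:step}
Let Assumption~\ref{asm:peb} hold and let $\beta$ be regular. There are a neighborhood $V$ of $w^*$ and a constant $\Gamma\ge1$ such that, whenever $w\in V\setminus\cS$ and
\begin{equation}\label{eq:rho}
\Gamma\chi(w)\le\rho\le1/(2\Gamma),
\end{equation}
the matrix $K$ is nonsingular and, for all $q\ge1$,
\[
\norm{w^{(q)}-w}\le\Gamma t(w),\qquad\chi(w^{(q)})\le(\Gamma\rho)^q\chi(w),\qquad\dist(w^{(q)},\cS)\le(\Gamma\rho)^qt(w).
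\]
\end{lemma}
\begin{proof}
Let $W$ be an open ball around $w^*$ on which Lemmas~\ref{lem:faces} and~\ref{lem:spec}(b) apply, and on which the components of $\lambda_{\cB^*}$ and $c_{\cN^*}(x)$ keep at least half of their values at $w^*$. Let $V$ be the concentric ball of half the radius.

The proof uses a second constant $M\ge1$, which is fixed at the end of the induction. The constants in $O(\cdot)$ depend on the problem, on $W$ and on $\beta$, but not on $w$, $\rho$, $q$, $M$ or $\Gamma$. The ratio $\Gamma/M^2$ is taken large relative to these constants. Write $t=t(w)$, $\delta=\delta(w,t)$ and $\chi=t/\delta$. By~\eqref{eq:rho},
\[
t\le\chi\le\rho/\Gamma\le1/(2\Gamma^2)\quad\text{and}\quad\Gamma t\le\delta/(2\Gamma).
\]

\emph{The face.} Let $\cB=\{i\in\cI:\lambda_i>t\}$ and $\cN=\{i\in\cI:c_i(x)>t\}$, and let $\cD$ be the rest of $\cI$. Since $t$ is small, this partition $\pi$ is admissible. All components of $\lambda_\cB$ and $c_\cN(x)$ are at least $\delta$, and $R_\pi(w)=\norm{\Phi_\pi(w)}=O(t)$. Every $u$ with $\norm{u-w}\le\Gamma t$ lies in $W$, and at $u$ those components are at least $\delta/2$. For such $u$, Lemmas~\ref{lem:faces} and~\ref{lem:chi}(b) give
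\begin{equation}\label{eq:near}
\dist(u,\cS_\pi)=O(\norm{\Phi_\pi(u)}),\qquad\chi(u)\le2\norm{\Phi_\pi(u)}/\delta .
\end{equation}
Choose $\bar w\in\cS_\pi$ with $\norm{\bar w-w}=O(t)$, and let $T=T_{\pi,\beta}(\bar w)$. Lemma~\ref{lem:spec}(b) applies at $\bar w$, and we may assume $\rho\le\alpha/2$. Together with~\eqref{eq:ker}, this yields
\begin{gather}
\norm{(T+\rho I)^{-1}}\le1/\rho,\qquad\norm{(T+\rho I)^{-1}T}\le2,\label{eq:res}\\
\norm{\Phi'_\pi(\bar w)v}=O(\norm{TPv}+\norm{v_\cN})\quad\text{for all }v\in\R^{n+m}.\label{eq:dom}
\end{gather}

\emph{Nonsingularity.} The ratio $s_i^{(0)}/\lambda_i^{(0)}$ is at most $\chi^2$ on $\cB$, equal to $\beta^2$ on $\cD$ and at least $\chi^{-2}$ on $\cN$. The principal block of $K$ that belongs to $\lambda_\cN$ is diagonal, with inverse $O(\chi^2)$. Its Schur complement is
\[
T+\rho I+O(t+\chi^2)=T+\rho I+O(\rho/\Gamma),
\]
which is nonsingular by~\eqref{eq:res}. Hence $K$ is nonsingular.

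\emph{The induction.} Let $\omega_j=(\Gamma\rho)^j/(j+1)^2$ for $j\ge0$. Then
\begin{equation}\label{eq:omega}
\sum_{j\ge0}\omega_j\le2,\qquad\rho\,\omega_j\le\frac{4}{\Gamma}\,\omega_{j+1},\qquad\sum_{j=0}^q\omega_j\omega_{q-j}\le7\omega_q .
\end{equation}
The last bound follows by squaring and summing the identity $\frac{q+2}{(j+1)(q-j+1)}=\frac1{j+1}+\frac1{q-j+1}$. Define
\begin{align*}
d_j&=\norm{w^{(j)}-w^{(j-1)}}+\norm{s^{(j)}-s^{(j-1)}},\\
\varepsilon_j&=\norm{\Phi_\pi(w^{(j)})}+\norm{s^{(j)}-c_\cI(x^{(j)})}.
\end{align*}
Note that $\lvert s_i^{(j)}\rvert\le\varepsilon_j$ on $\cB\cup\cD$ and $\lvert\lambda_i^{(j)}\rvert\le\varepsilon_j$ on $\cD\cup\cN$. By~\eqref{eq:move}, $\varepsilon_0=O(t)$. We claim that for all $j\ge1$,
\begin{equation}\label{eq:ind}
d_j\le Mt\,\omega_{j-1}\quad\text{and}\quad\varepsilon_j\le Mt\rho\,\omega_{j-1}.
\end{equation}

Let $q\ge1$ and assume~\eqref{eq:ind} for $1\le j<q$. Put $\eta=t\omega_{q-1}\le t$ and $\Delta=w^{(q)}-w^{(q-1)}$. By~\eqref{eq:omega} and $\Gamma\ge4M$, we have $\varepsilon_j\le t\omega_j$ for $1\le j<q$. Hence $\varepsilon_{q-1}=O(\eta)$, and this is also true for $q=1$. Since $\norm{w^{(q-1)}-w^{(0)}}\le2Mt$, \eqref{eq:near} provides a $\hat w\in\cS_\pi$ such that
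\[
h\triangleq w^{(q-1)}-\hat w=O(\eta).
\]
The rows of~\eqref{eq:stepa} that belong to $\lambda_\cI$ read
\begin{equation}\label{eq:slack}
s^{(q)}=c_\cI(x^{(q-1)})+A_\cI(x)\bigl(x^{(q)}-x^{(q-1)}\bigr)-\rho\Delta_\cI ,
\end{equation}
so that $d_q=O(\eta+\norm\Delta)$.

\emph{The complementarity rows.} Define $\xi\in\R^{m_\cI}$ by
\[
\xi_\cB=s^{(q)}_\cB,\qquad\xi_\cD=s^{(q)}_\cD+\beta^2\lambda^{(q)}_\cD,\qquad\xi_\cN=\lambda_\cN^{(q)} .
\]
For $i\in\cD$, \eqref{eq:stepb} states that $(t/\beta)\xi_i=-\sum_{j=1}^{q-1}s_i^{(j)}\lambda_i^{(q-j)}$. Thus $\xi_i=0$ if $q=1$, and otherwise
\[
\lvert\xi_i\rvert\le\frac\beta t\sum_{j=1}^{q-1}\varepsilon_j\varepsilon_{q-j}\le7\beta M^2t\rho^2\omega_{q-2}\le\frac{28\beta M^2}{\Gamma}\rho\eta .
\]
For $i\in\cB$, subtract from~\eqref{eq:stepb} the corresponding sum for $q-1$. This gives
\[
\lambda_i^{(0)}\xi_i+\sum_{j=0}^{q-1}s_i^{(j)}\bigl(\lambda_i^{(q-j)}-\lambda_i^{(q-j-1)}\bigr)=
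\begin{cases}-t^2,&q=1;\\0,&q>1.\end{cases}
\]
Using $\lambda_i^{(0)}\ge\delta$ and $s_i^{(0)}/\lambda_i^{(0)}\le\chi^2$, and $\eta=t$ if $q=1$, we get
\[
\lvert\xi_i\rvert\le\chi\eta+\chi^2d_q+\frac1\delta\sum_{j=1}^{q-1}\varepsilon_jd_{q-j}\le(1+7M)\chi\eta+\chi^2d_q .
\]
The same bound holds for $i\in\cN$, with the roles of $s$ and $\lambda$ exchanged. Since $\chi\le\rho/\Gamma$, we have in all cases
\begin{equation}\label{eq:xi}
\norm\xi=O\bigl(M^2\Gamma^{-1}\rho\,(\eta+\norm\Delta)\bigr).
\end{equation}

\emph{The remaining rows.} Let $v=h+\Delta=w^{(q)}-\hat w$. We have $PG(\hat w)=0$, and the points $\hat w$, $w^{(q-1)}$ and $w^{(0)}$ lie within $O(Mt)$ of $\bar w$. Therefore
\[
PG(w^{(q-1)})+PG'(w^{(0)})\Delta=PG'(\bar w)v+O\bigl(Mt(\eta+\norm\Delta)\bigr).
\]
Since $\hat\lambda_{\cD\cup\cN}=0$, we have $v_\cN=\xi_\cN$ and $v_\cD=\lambda_\cD^{(q)}$. It follows that
\[
PG'(\bar w)v=PG'(\bar w)P^TPv+O(\norm\xi),\qquad PUs^{(q)}=-\beta^2\Pi Pv+O(\norm\xi).
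\]
Multiplying~\eqref{eq:stepa} by $P$ and using~\eqref{eq:xi} and $t\le\rho/\Gamma$, we obtain
\begin{equation}\label{eq:red}
TPv+\rho P\Delta=\zeta,\qquad\norm\zeta=O\bigl(M^2\Gamma^{-1}\rho\,(\eta+\norm\Delta)\bigr).
\end{equation}
Thus $(T+\rho I)P\Delta=\zeta-TPh$, while $\Delta_\cN=\xi_\cN-h_\cN$. By~\eqref{eq:res},
\[
\norm\Delta\le3\norm h+\norm\xi+\norm\zeta/\rho=O(\eta)+O\bigl(M^2\Gamma^{-1}(\eta+\norm\Delta)\bigr).
\]
As $\Gamma/M^2$ is large, the term in $\norm\Delta$ on the right can be absorbed. Hence $\Delta$, $v$ and $d_q$ are $O(\eta)$. By~\eqref{eq:xi} and~\eqref{eq:red}, $\xi$ and $TPv$ are then $O(\rho\eta)$. Now $\Phi_\pi(\hat w)=0$, \eqref{eq:dom}, \eqref{eq:slack} and $Mt\le\rho$ give
\begin{align*}
\Phi_\pi(w^{(q)})&=\Phi'_\pi(\bar w)v+O(Mt\eta)=O(\rho\eta),\\
s^{(q)}-c_\cI(x^{(q)})&=O\bigl((Mt+\rho)\eta\bigr)=O(\rho\eta).
\end{align*}
We have shown that $d_q=O(\eta)$ and $\varepsilon_q=O(\rho\eta)$, with constants independent of $q$, $M$ and $\Gamma$. Fix $M$ at least as large as these two constants, and then fix $\Gamma$. This proves~\eqref{eq:ind}.

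\emph{Conclusion.} By~\eqref{eq:move}, \eqref{eq:omega} and~\eqref{eq:ind}, $\norm{w^{(q)}-w}\le O(t)+2Mt\le\Gamma t$. Moreover, $\norm{\Phi_\pi(w^{(q)})}\le(M/\Gamma)(\Gamma\rho)^qt$. The other two estimates follow from~\eqref{eq:near}.
\end{proof}

At a strictly complementary pair, Assumption~\ref{asm:peb} is also necessary for the conclusion of the lemma. Indeed, $t(w)=\sigma(w)$ near such a pair. Letting $q\to\infty$ gives $\dist(w,\cS)\le\Gamma\sigma(w)$, which is case (c) of Proposition~\ref{prop:suff}.

\section{Computation of extrapolation step}\label{sec:comp}

We now turn to the cost of the step and to its relation with Taylor extrapolation. With
\[
b_i^{(q)}\triangleq\frac1{\lambda_i^{(0)}}\Bigl(s_i^{(0)}\lambda_i^{(q-1)}+\sum_{j=1}^{q-1}s_i^{(j)}\lambda_i^{(q-j)}\Bigr),\qquad i\in\cI,
\]
the equations~\eqref{eq:step} reduce to
\[
K\bigl(w^{(q)}-w^{(q-1)}\bigr)=Ub^{(q)}-G(w^{(q-1)}),
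\]
after which $s^{(q)}$ is given by~\eqref{eq:slack}. A step of order $p$ therefore takes one Hessian evaluation, one factorization of $K$ and $p$ solves. It also takes $p$ new evaluations of $\nabla f$, $c$ and $A$, counting the one at $x^{(p)}$. The vectors $b^{(q)}$ cost $O(p^2m_\cI)$ operations in total, and $t(w)$ is found by sorting the $a_i(w)$.

\begin{proposition}\label{prop:taylor}
Let $f$ be quadratic, let $c$ be affine and let $K$ be nonsingular. Then~\eqref{eq:traj} has a locally unique analytic solution through the centered point at $\theta=0$. Its Taylor polynomial of degree $p$ takes the value $(w^{(p)},s^{(p)})$ at $\theta=1$.
\end{proposition}
\begin{proof}
At $\theta=0$, the Jacobian of~\eqref{eq:traj} with respect to $(w,s)$ has the nonsingular block $\diag(\lambda_\cI^{(0)})$, with Schur complement $K$. The implicit function theorem gives the solution.

Let $(\tilde w^{(q)},\tilde s^{(q)})$ be the value at $\theta=1$ of the Taylor polynomial of degree $q$. Division of a power series by $1-\theta$ replaces its coefficients by their partial sums. Since $G$ is affine,
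\[
\frac{(w(\theta),s(\theta))}{1-\theta}=\sum_{q\ge0}(\tilde w^{(q)},\tilde s^{(q)})\theta^q,\qquad\frac{G(w(\theta))}{1-\theta}=\sum_{q\ge0}G(\tilde w^{(q)})\theta^q .
\]
Divide the two equations in~\eqref{eq:traj} by $1-\theta$ and $(1-\theta)^2$ respectively. Their right-hand sides become constant, and the coefficients of $\theta^q$ for $q\ge1$ give
\[
G(\tilde w^{(q)})+U\tilde s^{(q)}+\rho\bigl(\tilde w^{(q)}-\tilde w^{(q-1)}\bigr)=0,\qquad\sum_{j=0}^q\tilde s^{(j)}\circ\tilde\lambda_\cI^{(q-j)}=0 .
\]
This is~\eqref{eq:step}, whose solution is unique.
\end{proof}

The step aims at barrier parameter zero, and interiority is restored by the next centering~\eqref{eq:center}. Under the standard conditions, it can instead be aimed at a point of the ordinary barrier trajectory at no extra cost.

\begin{proposition}\label{prop:standard}
Let the standard conditions hold at $w^*$, and let $\dot w\triangleq(F^0)'(w^*)^{-1}Ue$ be the tangent of the barrier trajectory. Fix $p$, a regular $\beta$ and $\ell\ge\Gamma$, with $\Gamma$ from Lemma~\ref{lem:step}. For $w\ne w^*$ near $w^*$, take $\rho=\ell\chi(w)$, and let $w^+$ be obtained in place of $w^{(p)}$ when the right-hand side of~\eqref{eq:stepb} for $q=p$ is changed to $\nu e$. If $\nu\downarrow0$ and $\norm{w-w^*}^{p+1}=o(\nu)$, then
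\[
w^+=w^*+\nu\dot w+o(\nu),\qquad F^\nu(w^+)=o(\nu),
\]
and ultimately $(c_\cI(x^+),\lambda^+_\cI)>0$.
\end{proposition}
\begin{proof}
Assumption~\ref{asm:peb} holds by Proposition~\ref{prop:suff}(b), and $w^*$ is isolated in $\cS$. Lemmas~\ref{lem:chi}(c) and~\ref{lem:step} give $w^{(p)}-w^*=O(\norm{w-w^*}^{p+1})=o(\nu)$. By linearity, $w^+=w^{(p)}+\nu y$, where
\[
\bigl(G'(w^{(0)})+\rho I\bigr)y+Uz=0,\qquad\lambda_\cI^{(0)}\circ z+s^{(0)}\circ y_\cI=e .
\]
As $w\to w^*$, we have $(w^{(0)},s^{(0)},\rho)\to(w^*,c_\cI(x^*),0)$. After elimination of $z$, the limiting system is the nonsingular system $(F^0)'(w^*)y=Ue$. Hence $y\to\dot w$, which proves the first relation. The second follows by linearizing $F^0$ at $w^*$. Finally, $c_i(x^+)\lambda_i^+=\nu+o(\nu)>0$ for $i\in\cI$, and one of the two factors is positive by strict complementarity.
\end{proof}

Taking $\norm{w-w^*}=O(\mu)$ and $\nu=\mu^\kappa$ with $1<\kappa<p+1$ recovers the conclusions of~\cite[Lemma~3.1]{HF25} for the present step. These include strict feasibility and the componentwise estimates, and no derivative of order above two is used.

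\section{Local convergence of extrapolation step}\label{sec:conv}

Lemma~\ref{lem:step} requires a regular $\beta$ and a sufficiently large ratio $\rho/\chi(w)$. Neither is known in advance, and the following algorithm finds both by trial.

\begin{algorithm}[Regularized extrapolation interior-point method]\label{alg}\leavevmode
\begin{enumerate}
\item Input: a point $w_0\in\R^{n+m}$ and positive integers $p_0,p_1,\dots$, for instance $p_k\equiv p$.
\item Initialization: set $k=0$ and $\ell=0$.
\item New stage: increase $\ell$ by one and set $\beta=1$. If $\chi(w_k)>1/(2\ell^2)$, use an inner minimization method to find $w_{k+1}$ with $\chi(w_{k+1})\le1/(2\ell^2)$, and increase $k$ by one.
\item Iteration: stop if $\chi(w_k)=0$. Otherwise set $\mu_k=t(w_k)^2$ and $\rho=\ell\chi(w_k)$, and center $w_k$ by~\eqref{eq:center}. If $K$ is nonsingular and the extrapolated point $w^+=w^{(p_k)}$ satisfies
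\begin{equation}\label{eq:test}
\norm{w^+-w_k}\le\ell\,t(w_k),\qquad\chi(w^+)\le\bigl(\ell^2\chi(w_k)\bigr)^{p_k}\chi(w_k),
\end{equation}
then set $w_{k+1}=w^+$, increase $k$ by one and repeat step~4. Otherwise go to step~5.
\item Rejection: if $\beta<\ell$, increase $\beta$ by one and go to step~4. Otherwise go to step~3.
\end{enumerate}
\end{algorithm}

As in~\cite{HF25}, the inner method is left unspecified and is assumed to terminate. A point with $(c_\cI(x),\lambda_\cI)\ge0$ and $F^\mu(w)=O(\mu)$ has $\sigma(w)=O(\sqrt\mu)$. By Lemma~\ref{lem:chi}(a), step~3 thus asks for no more than an approximate solution of a barrier problem with small enough $\mu$.

\begin{theorem}\label{thm:main}
Let Algorithm~\ref{alg} generate an infinite sequence $\{w_k\}$, and let some subsequence converge to a KKT pair $w^*$ that satisfies Assumption~\ref{asm:peb}. Then there are only finitely many rejections and calls of the inner method, so that ultimately iteration $k$ uses one factorization and $p_k$ solves. The whole sequence converges to $w^*$, and there is a constant $C$ such that for all large $k$,
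\[
\norm{w_{k+1}-w^*}\le\bigl(C\norm{w_k-w^*}\bigr)^{p_k+1}\quad\text{and}\quad\sqrt{\mu_k}=\Theta(\norm{w_k-w^*}).
\]
In particular, if $p_k\equiv p$, then $\{w_k\}$ and $\{\mu_k\}$ converge with Q-order at least $p+1$.
\end{theorem}
\begin{proof}
Say that an iterate belongs to stage $\ell$ if it is the current point in step~4 during that stage. Every $w_k$ with $k\ge1$ belongs to some stage. The first iterate of stage $\ell$ has $\chi\le1/(2\ell^2)$. By~\eqref{eq:test}, each accepted step of the stage at least halves $\chi$ and has length at most $\ell\chi(w_k)$. The total length of these steps is therefore at most $1/\ell$.

By Lemma~\ref{lem:spec}(a), there is a regular positive integer $\beta^*$. Let $V$ and $\Gamma$ be given by Lemma~\ref{lem:step} for $\beta^*$. Suppose that there are infinitely many stages. Each then has finitely many iterates, so the convergent subsequence meets stages with arbitrarily large $\ell$. Hence there is a stage $\ell\ge\max(\Gamma,\beta^*)$ all of whose iterates lie in $V$. In this stage, $\rho=\ell\chi(w_k)\le1/(2\ell)$ satisfies~\eqref{eq:rho}, and $\Gamma\rho\le\ell^2\chi(w_k)$. By Lemma~\ref{lem:step}, no step with $\beta=\beta^*$ is rejected. The stage therefore never ends, which is a contradiction.

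There is thus a last stage $\ell$, and the numbers of rejections and inner calls are finite. The steps of the last stage have finite total length, so $\{w_k\}$ converges, necessarily to $w^*$. Summing the step lengths gives $\norm{w_k-w^*}\le2\ell\chi(w_k)$ in this stage. By~\eqref{eq:test},
\[
\norm{w_{k+1}-w^*}\le2\ell\chi(w_{k+1})\le\bigl(2\ell^2\chi(w_k)\bigr)^{p_k+1},
\]
and Lemma~\ref{lem:chi}(c) gives the first estimate. In particular, $\norm{w_{k+1}-w^*}\le\frac12\norm{w_k-w^*}$ for large $k$. Hence
\[
\norm{w_k-w^*}\le2\norm{w_{k+1}-w_k}\le2\ell\sqrt{\mu_k}\le2\ell\chi(w_k)=O(\norm{w_k-w^*}),
\]
which is the second estimate.
\end{proof}

By~\eqref{eq:move}, the interior points at which the matrices are formed lie within $O(\sqrt{\mu_k})$ of $(w^*,c_\cI(x^*))$, so they converge with the same R-order. If $p_k\to\infty$, the Q-order of $\{w_k\}$ exceeds every finite number, still with one factorization per iteration.

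The hypothesis of a convergent subsequence can be replaced by a good starting point, which need be neither feasible nor centered.

\begin{corollary}
Let $w^*$ satisfy Assumption~\ref{asm:peb} and let $p_k\equiv p$. If $w_0$ is close enough to $w^*$, in a neighborhood that does not depend on $p$, then Algorithm~\ref{alg} never calls the inner method. It either stops at a KKT pair or converges to one with Q-order at least $p+1$. That pair is within $O(\norm{w_0-w^*})$ of $w^*$.
\end{corollary}
\begin{proof}
With $\beta^*$, $V$ and $\Gamma$ as above, fix an integer $\bar\ell\ge\max(\Gamma,\beta^*)$. By Lemma~\ref{lem:chi}(c), we may assume that $\chi(w_0)\le1/(2\bar\ell^2)$ and that $V$ contains the closed ball of radius $2\bar\ell\chi(w_0)$ around $w_0$. In the stages $\ell\le\bar\ell$, the inner method is then not called, every accepted step at least halves $\chi$, and the iterates stay in this ball. As before, the algorithm cannot pass beyond stage $\bar\ell$. If it does not stop, the iterates converge and $\sigma(w_k)\le\chi(w_k)\to0$. The last paragraph of the proof of Theorem~\ref{thm:main} applies to the limit, since it uses only that the limit is a KKT pair.
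\end{proof}

For quadratic programming, no regularity condition remains.

\begin{corollary}
Let $f$ be quadratic, let $c$ be affine and let $p_k\equiv p$. If an infinite sequence generated by Algorithm~\ref{alg} has a limit point, then it converges to a KKT pair with Q-order at least $p+1$.
\end{corollary}
\begin{proof}
Whether the number of stages is finite or not, $\sigma(w_k)\le\chi(w_k)\to0$. The limit point is thus a KKT pair, and Proposition~\ref{prop:suff}(a) and Theorem~\ref{thm:main} apply.
\end{proof}

\section{Examples}\label{sec:ex}

Four small problems indicate the scope and the limits of Theorem~\ref{thm:main}.

\emph{The step has to be modified.} Minimize $x^2/2$ subject to $x\ge0$. Of the standard conditions, only strict complementarity fails. Start at $x=\lambda>0$, choose a new barrier parameter $\mu\le x^2$ and put $u=1-\mu/x^2\in[0,1]$. Up to an affine change of parameter, both components of the curve used in~\cite{HF25} equal $x\sqrt{1-u\theta}$. All its Taylor coefficients after the constant term are nonpositive, so their step of order $p$ leads to
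\[
x\sum_{q=0}^p\binom{1/2}{q}(-u)^q\ \ge\ x\sum_{q=0}^p\binom{1/2}{q}(-1)^q=\binom{2p}{p}4^{-p}x .
\]
For each fixed $p$, that step reduces the error by at most a constant factor. Algorithm~\ref{alg} has order $p+1$ on this problem.

\emph{All standard conditions may fail.} Minimize $(x_1^2+x_2^2-1)^2+x_3^2$ subject to $x_2\ge0$, $x_3\ge0$ and $-x_3\ge0$, and take $x^*=(1,0,0)$ and $\lambda^*=0$. The feasible set has no interior, the multiplier set is unbounded, no multiplier at $x^*$ is strictly complementary, and the minimizers form an arc. In the local coordinates $(x_1^2+x_2^2-1,x_2,x_3)$ the problem is a quadratic program. A smooth change of the variables $x$ alters both sides of~\eqref{eq:eb} only by bounded factors, so Assumption~\ref{asm:peb} holds.

\emph{The order is exact.} For the unconstrained problem with $f(x)=x^2/2$, we have $\chi=\lvert x\rvert$ and $x^{(p)}=(\rho/(1+\rho))^px$ with $\rho=\ell\lvert x\rvert$. The Q-order of Algorithm~\ref{alg} is then exactly $p+1$.

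\emph{The assumption cannot be dropped.} For the unconstrained problem with $f(x)=x^4/4$ and $x>0$, the recursion is $x^{(q)}=x^{(q-1)}-(x^{(q-1)})^3/(3x^2+\rho)$. Hence $x^{(p)}\ge(2/3)^px$ for every $\rho>0$.

\section{Discussion and future research}

One factorization and $p$ solves per iteration suffice for Q-order $p+1$ under the piecewise error bound, without a constraint qualification, strict complementarity or isolated solutions. The result is local and assumes exact arithmetic, and no numerical experiments have been carried out. The limit is a KKT pair, which for a nonconvex problem need not be a minimizer.

The shift $\rho I$ has the same sign in the primal and the dual block. This gives~\eqref{eq:res} without convexity, but it differs from the usual quasidefinite regularization. Moreover, $K$ becomes nearly singular when solutions are not isolated. An implementation would call for a rounding-error analysis and for attention to the scaling in $\chi$.

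The symmetry of $G'$ is used in Lemmas~\ref{lem:faces} and~\ref{lem:spec}. We do not know whether the same order can be reached at the same cost for the nonsymmetric complementarity systems covered by~\cite{FHIS16}.

\end{document}
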